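\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\P{\mathcal{P}}
\def\L{\mathcal{L}}
\def\Pac{\mathcal{P}_2^{\mathrm{ac}}(\mathbb{R}^d)}
\def\Sp{\mathbb{S}(d,\mathbb{R})_+}
\DeclareMathOperator{\tr}{tr}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Regularized Wasserstein barycenters for $\varphi$-exponential and unimodal elliptical distributions: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Kum, Duong, Lim and Yun showed that the Tsallis-regularized Wasserstein barycenter of $q$-Gaussian measures is a $q$-Gaussian whose covariance solves a nonlinear matrix equation. For general $\varphi$-exponential measures they treated only the unregularized problem. We obtain the regularized result for every $\varphi$, and for every unimodal elliptical family, using a convex rearrangement-invariant entropy that does not depend on the family. The result holds for all regularization parameters in the optimal range $q<1+2/d$. We then find all pairs of an affine family and a rearrangement-invariant entropy for which it holds; no other family occurs. Finally, we prove that a nontrivial entropy of the form $\int U(\rho)\,dx$, with $U$ convex, can preserve only a $q$-Gaussian family or the uniform measures on ellipsoids.
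\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{The regularized barycenter problem}
Let $d\geq1$, and let $\P_2(\R^d)$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the quadratic Wasserstein distance $W_2$. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{\mu\in\P_2(\R^d)}J(\mu),\qquad J(\mu):=\frac12\sum_{i=1}^n\lambda_iW_2^2(\mu,\mu_i)+\gamma F(\mu).
\end{equation}
The data are measures $\mu_i\in\P_2(\R^d)$, weights $\lambda_i>0$ with sum one, a parameter $\gamma>0$ and an entropy $F$. A minimizer is always required to have $F(\mu)<\infty$. We ask for which families of measures and which entropies the minimizer stays in the family of the data, so that \eqref{eq:problem} reduces to a matrix equation.

\subsection{Literature review}
For $\gamma=0$, Agueh and Carlier \cite{AC} proved that the barycenter of Gaussian measures with covariances $A_i$ is Gaussian, with covariance determined by $X=\sum_i\lambda_i(X^{1/2}A_iX^{1/2})^{1/2}$. Location-scatter families were considered in \cite{ABCM}. Aldrigo \cite{Aldrigo} recently showed that such families need not be closed under barycenters, and proved that they are closed when the generator is radially symmetric.

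The regularized problem was introduced by Bigot, Cazelles and Papadakis \cite{BCP}. For the Boltzmann entropy, Carlier, Eichinger and Kroshnin \cite{CEK} characterized the minimizer by a Monge--Amp\`ere system and solved it for Gaussian data. When $n=1$, problem \eqref{eq:problem} is one step of the scheme of \cite{JKO}, and Carlen and Craig \cite{CC} showed that for power entropies this step preserves Barenblatt profiles.

Our starting point is the main theorem of Kum, Duong, Lim and Yun \cite[Theorem 1.1]{KDLY}. Its first part says that, for $q$-Gaussian data and the Tsallis entropy, the minimizer is a $q$-Gaussian whose covariance solves
\begin{equation}\label{eq:matrix}
X-\gamma m(\det X)^{\frac{q-1}{2}}I=\sum_{i=1}^n\lambda_i\big(X^{\frac12}A_iX^{\frac12}\big)^{\frac12}
\end{equation}
with an explicit constant $m=m(q,d)$. Here $0<q<q_d:=\frac{d+4}{d+2}$. The detailed statement \cite[Theorem 4.1]{KDLY} also requires $\gamma$ to be small if $q>1+2\alpha^2/(d\beta^2)$, where $\alpha I\leq A_i\leq\beta I$. The second part of their theorem covers $\varphi$-exponential data, but only for $\gamma=0$, because no suitable explicit entropy was available.

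The closest rigidity results that we know are due to Takatsu \cite[Theorem 4.1 and Corollary 5.2]{Takatsu}. Under regularity assumptions, she showed that a $\varphi$-exponential family is stable under the nonlinear Fokker--Planck equation associated with the same $\varphi$ only if $\varphi$ is a multiple of a power. In our converse results the family is arbitrary, and no relation between the family and the entropy is assumed.

\subsection{Unimodal elliptical distributions and symmetric entropies}
Let $\Pac$ consist of the absolutely continuous measures in $\P_2(\R^d)$, and let $\Sp$ be the set of symmetric positive definite matrices. An \emph{affine family} is the set of images of one measure in $\Pac$ under all invertible affine maps.

A \emph{profile} is a probability density $g(x)=h(|x|^2)$ with covariance $I$, where $h:(0,\infty)\to[0,\infty)$ is nonincreasing. It may be unbounded or discontinuous. For $v\in\R^d$ and $X\in\Sp$, let $G_g(v,X)$ be the measure with density
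\[
(\det X)^{-\frac12}\,h\big(|x-v|_X^2\big),\qquad |x|_X^2:=\langle x,X^{-1}x\rangle .
\]
These measures form an affine family $\G_g$, which we call \emph{unimodal elliptical}. All $\varphi$-exponential families, in particular the $q$-Gaussian families $\G_q$, are of this type (see Section \ref{sec:phi-def}). We write $\G_{-\infty}$ for the family of uniform measures on solid ellipsoids.

A \emph{symmetric entropy} is any function $F:\P_2(\R^d)\to(-\infty,\infty]$ that equals $+\infty$ outside $\Pac$ and depends on a density $\rho$ only through the volumes $|\{\rho>t\}|$, $t>0$. No convexity or continuity is assumed. The standard examples are the \emph{internal energies}
\[
F_U(\rho\,dx):=\int_{\R^d}U(\rho)\,dx ,
\]
where $U:[0,\infty)\to(-\infty,\infty]$ is convex and lower semicontinuous with $U(0)=0$. We set $F_U=+\infty$ if $U(\rho)\notin L^1$. Put $\ln_qt=(t^{1-q}-1)/(1-q)$ and $\ln_1=\ln$. The choice $U(t)=t\ln_qt$ gives the Tsallis entropy $F_q$, which for $q=1$ is the negative Boltzmann entropy.

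The central example in this paper is of a different kind. Let $\mu^*$ be the measure whose density is the symmetric decreasing rearrangement of the density of $\mu\in\Pac$, and define
\begin{equation}\label{eq:Sq}
V(\mu):=\frac1d\int_{\R^d}|x|^2\,d\mu^*(x),\qquad S_q(\mu):=\ln_q\big(V(\mu)^{-\frac d2}\big).
\end{equation}
We shall see that the symmetric entropy $S_q$ is convex for $q\leq1+2/d$.

\subsection{Main results of the paper}
The first result extends the regularized part of \cite[Theorem 1.1]{KDLY} to all unimodal elliptical families.

\begin{theorem}\label{thm:main1}
Let $g$ be a profile, $\mu_i=G_g(v_i,A_i)$, $q<1+2/d$ and $\gamma>0$. For every $m>0$, equation \eqref{eq:matrix} has exactly one solution $X\in\Sp$. The measure $G_g(\sum_i\lambda_iv_i,X)$ is the unique minimizer of \eqref{eq:problem} in each of the following cases.
\begin{enumerate}
\item The profile $g$ is arbitrary, $F=S_q$ and $m=1$.
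\item The profile $g$ is $\varphi$-exponential, $F=\ln_qN_\varphi$ with $N_\varphi$ given by \eqref{eq:N}, and $m=1$.
\item The profile $g$ is $q$-Gaussian with $q<q_d$, $F=F_q$ and $m=m(q,d)$.
\end{enumerate}
In the first two cases the range of $q$ is optimal. For $q=1+2/d$ a minimizer exists if and only if $\gamma<1$, and for $q>1+2/d$ there is none.
\end{theorem}

For $\varphi(t)=t^q$ the entropy in the second case is an affine function of $F_q$, so that case extends the Tsallis regularization itself. The next result identifies every situation in which the conclusion holds.

\begin{theorem}\label{thm:main2}
Let $\A$ be an affine family, $F$ a symmetric entropy, $q<1+2/d$ and $m>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item For all $n$, all weights, all $\gamma>0$ and all $\mu_i\in\A$ with covariances $A_i$, problem \eqref{eq:problem} has a unique minimizer, it belongs to $\A$, and its covariance solves \eqref{eq:matrix}.
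\item The family $\A$ is unimodal elliptical, and for some $c\in\R$
\begin{equation}\label{eq:criterion}
F\geq mS_q+c\ \text{ on }\Pac,\qquad F=mS_q+c\ \text{ on }\A .
\end{equation}
\end{enumerate}
\end{theorem}

The last result shows that one has to go beyond internal energies to treat a general $\varphi$. We say that $F$ \emph{preserves $\A$ at $\gamma$} if, for $n=1$ and every $\mu_1\in\A$, problem \eqref{eq:problem} has a minimizer in $\A$. The corresponding property for any fixed $n$ and weights implies this one, since the $\mu_i$ may be taken equal.

\begin{theorem}\label{thm:main3}
Let $F_U$ be an internal energy with $U$ not linear.
\begin{enumerate}
\item If $F_U$ preserves an affine family $\A$ at a single $\gamma>0$, then $\A=\G_q$ for some $q\in[-\infty,q_d)$.
\item For $-\infty<q<q_d$, it preserves $\G_q$ at every $\gamma>0$ if and only if $U(t)=b_1t\ln_qt+b_2t$ with $b_1>0$ and $b_2\in\R$. It preserves $\G_{-\infty}$ at every $\gamma>0$ if and only if, for some $t_0>0$, $U$ is linear on $[0,t_0]$ and infinite on $(t_0,\infty)$.
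\end{enumerate}
\end{theorem}

The proof of Theorem \ref{thm:main1} compares a competitor with the member of the family that has the same covariance. This idea comes from \cite[Proposition 2.4]{KDLY}, where it is credited to a referee. Our contribution here is the choice of entropies. The smallness condition on $\gamma$ is removed simply by Minkowski's determinant inequality.

The converse statements need more work, since neither the density nor the entropy has any regularity. We exchange the values of the density near two points, and bound the cost by passing the mass along a chain of points in the support. This shows that a single nontrivial minimizer in $\A$, for $n=1$, already forces $\A$ to be unimodal elliptical (Theorem \ref{thm:rigid}).

\subsection{Organization of the paper}
Section \ref{sec:prelim} collects the tools. Sections \ref{sec:elliptical} and \ref{sec:phi} prove Theorem \ref{thm:main1}, first for general profiles and then for $\varphi$-exponential and $q$-Gaussian ones. Theorem \ref{thm:main2} is proved in Section \ref{sec:rigid} and Theorem \ref{thm:main3} in Section \ref{sec:local}.

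\section{Wasserstein metric, rearrangements and $\varphi$-exponential measures}\label{sec:prelim}

\subsection{Wasserstein metric}
The squared distance $W_2^2$ is the squared distance between the means plus the squared distance between the centered measures. A symmetric entropy is translation invariant. Hence $\mu$ solves \eqref{eq:problem} if and only if its mean is the weighted average of the means of the $\mu_i$ and its centered version solves the problem with centered data. In the proofs we therefore take the data and the minimizers to be centered.

For $X,A\in\Sp$ put
\begin{align*}
T(X,A)&:=X^{-\frac12}\big(X^{\frac12}AX^{\frac12}\big)^{\frac12}X^{-\frac12},\\
\mathsf B(X,A)&:=\tr X+\tr A-2\tr\big(A^{\frac12}XA^{\frac12}\big)^{\frac12}.
\end{align*}
The matrix $T(X,A)$ is the only positive definite solution of $TXT=A$. By \cite{BJL}, the function $X\mapsto\mathsf B(X,A)$ is strictly convex and differentiable on $\Sp$, with gradient $I-T(X,A)$. We also need Gelbrich's bound \cite{Gelbrich} with its equality case.

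\begin{lemma}\label{lem:gelbrich}
Let $\mu,\nu\in\P_2(\R^d)$ be centered, with covariances $X,A\in\Sp$. Then $W_2^2(\mu,\nu)\geq\mathsf B(X,A)$, with equality if and only if $\nu=T(X,A)_\#\mu$.
\end{lemma}
\begin{proof}
Let $T=T(X,A)$. We have $\tr(TX)=\tr(T^{-1}A)=\tr(A^{1/2}XA^{1/2})^{1/2}$. Thus every coupling $(Z,Y)$ of $\mu$ and $\nu$ satisfies
\[
\E|Z-Y|^2=\mathsf B(X,A)+\E\big|T^{\frac12}Z-T^{-\frac12}Y\big|^2 .
\]
Both claims follow, because an optimal coupling exists.
\end{proof}

For invertible $L$ we have $L_\#G_g(0,X)=G_g(0,LXL^T)$. Equality therefore holds for any two centered members of $\G_g$.

\subsection{The rearranged variance}
Write $\delta(X):=(\det X)^{1/d}$. By Minkowski's determinant inequality, $\delta$ is concave on $\Sp$. Put
\begin{equation}\label{eq:psi}
\theta:=\tfrac d2(q-1),\qquad\psi(u):=\ln_q\big(u^{-\frac d2}\big),\qquad\text{so that}\quad\psi'(u)=-\tfrac d2u^{\theta-1}.
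\end{equation}
Then $S_q=\psi\circ V$. The function $\psi$ is decreasing, and it is convex if $\theta\leq1$, that is, if $q\leq1+2/d$. The inequality in the next lemma is the affine form of a classical fact; see for instance \cite[Corollary III.2]{WM}.

\begin{lemma}\label{lem:V}
If $\mu\in\Pac$ has covariance $X$, then $0<V(\mu)\leq\delta(X)$. Equality holds if $\mu$ is unimodal elliptical. Moreover $V$ is concave, so $S_q$ is convex for $q\leq1+2/d$.
\end{lemma}
\begin{proof}
A volume-preserving affine map changes neither $V(\mu)$ nor $\delta(X)$. We may thus assume that $\mu$ is centered and $X=\delta(X)I$. Among sets of given volume, a centered ball has the least second moment. Applying this to the level sets of the density gives $dV(\mu)\leq\int|x|^2d\mu=d\,\delta(X)$. If $\mu$ is unimodal elliptical, then $\mu=\mu^*$ after this normalization.

Let $B_r$ be the centered ball of radius $r$. Then
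\begin{equation}\label{eq:Vformula}
dV(\mu)=\int_0^\infty2r\big(1-\mu^*(B_r)\big)\,dr,\qquad\mu^*(B_r)=\sup_{|E|\leq|B_r|}\mu(E).
\end{equation}
The supremum is convex in $\mu$, so $V$ is concave.
\end{proof}

For a profile $g(x)=h(|x|^2)$ we shall use the notation
\[
g_\infty:=h(0+)\in(0,\infty],\qquad w(t):=\sup\{\tau>0:h(\tau)>t\}\quad(t>0),
\]
with $w(t)=0$ for $t\geq g_\infty$. Up to a null set, $\{g>t\}$ is the ball of radius $\sqrt{w(t)}$. Since $g$ has finite mass and finite second moment,
\begin{equation}\label{eq:wint}
\int_0^\infty\big(w^{\frac d2}+w^{1+\frac d2}\big)\,dt<\infty .
\end{equation}

\subsection{$\varphi$-exponential and $q$-Gaussian measures}\label{sec:phi-def}
Let $\varphi$ be positive and continuous on $(0,\infty)$. Following Naudts \cite{Naudts}, put $\ln_\varphi t=\int_1^tds/\varphi(s)$. Let $\exp_\varphi$ be its inverse, extended by zero to the left of the range of $\ln_\varphi$. A profile is \emph{$\varphi$-exponential} if it has the form
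\[
g(x)=\exp_\varphi\big(\lambda_\varphi-c_\varphi|x|^2\big)
\]
with $c_\varphi>0$ and $\lambda_\varphi$ in the range of $\ln_\varphi$. In this case $g_\infty<\infty$ and
\begin{equation}\label{eq:wphi}
\ln_\varphi t=\lambda_\varphi-c_\varphi w(t),\qquad0<t<g_\infty .
\end{equation}
By \cite[Proposition 3.2]{Takatsu}, such a profile exists for $d\geq2$ and every $\varphi$ in the class $\mathcal O(2/(d+2))$ considered in \cite{KDLY}. Our proofs use only the form of $g$.

For $\varphi(t)=t^q$ with $q<q_d$ we write $\exp_q$ for $\exp_\varphi$ and obtain the $q$-Gaussian profile
\[
g(x)=C_0\exp_q\big(-\tfrac12C_1|x|^2\big),\qquad C_1=\frac2{2+(d+2)(1-q)},
\]
where $C_0$ normalizes the mass. We allow $q\leq0$. The constant in \cite{KDLY} is $m(q,d)=(2-q)C_1C_0^{1-q}$.

\section{Regularization of barycenters for unimodal elliptical measures}\label{sec:elliptical}

In this section we show that condition \eqref{eq:criterion} is sufficient.

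\begin{theorem}\label{thm:suff}
Let $g$ be a profile, $q\in\R$ and $m>0$. Let $F$ be a symmetric entropy satisfying \eqref{eq:criterion} with $\A=\G_g$, and let $\mu_i=G_g(0,A_i)$. If
\begin{equation}\label{eq:range}
q<1+\tfrac2d,\qquad\text{or}\qquad q=1+\tfrac2d\ \text{ and }\ \gamma m<1,
\end{equation}
then the unique minimizer of \eqref{eq:problem} is $G_g(0,X_*)$, where $X_*$ is the unique solution of \eqref{eq:matrix} in $\Sp$. In all other cases $\inf J=-\infty$.
\end{theorem}

We first solve the corresponding problem for matrices. Let
\[
\Phi(X):=\frac12\sum_{i=1}^n\lambda_i\mathsf B(X,A_i)+\gamma m\,\psi(\delta(X)).
\]

\begin{proposition}\label{prop:matrix}
Under \eqref{eq:range}, $\Phi$ is strictly convex on $\Sp$ and has a minimizer $X_*$ there. This matrix is the only positive definite solution of \eqref{eq:matrix}.
\end{proposition}
\begin{proof}
Since $\psi$ is convex and decreasing and $\delta$ is concave, $\psi\circ\delta$ is convex. Hence $\Phi$ is strictly convex. From $\nabla\delta(X)=\delta(X)X^{-1}/d$ and \eqref{eq:psi} we get
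\[
2\nabla\Phi(X)=I-\sum_{i=1}^n\lambda_iT(X,A_i)-\gamma m(\det X)^{\frac{q-1}2}X^{-1}.
\]
Multiplying on both sides by $X^{1/2}$ shows that the critical points are exactly the solutions of \eqref{eq:matrix}. It remains to find a minimizer.

Extend $\Phi$ continuously to the positive semidefinite cone, with values in $(-\infty,\infty]$. Let $\tau=\tr X$. Since $\delta(X)\leq\tau/d$,
\[
\Phi(X)\geq\tfrac12\tau-C\sqrt\tau+\gamma m\,\psi(\tau/d)
\]
for a constant $C$. If $\theta<1$, then $\psi(u)=o(u)$ as $u\to\infty$. If $\theta=1$, then $\psi(u)=-\frac d2(u-1)$. Under \eqref{eq:range} the right side therefore tends to infinity with $\tau$, and $\Phi$ has a minimizer $X_*$ on the closed cone.

Suppose that $X_*$ is singular, and replace it by $X_*+tI$ with $t>0$. The term $\psi\circ\delta$ does not increase, and the trace grows by $dt$. No eigenvalue of $A_i^{1/2}X_*A_i^{1/2}$ decreases, and the smallest one grows from $0$ to at least $t\lambda_{\min}(A_i)$. Thus
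\[
\Phi(X_*+tI)-\Phi(X_*)\leq\frac{dt}2-\sqrt t\sum_{i=1}^n\lambda_i\sqrt{\lambda_{\min}(A_i)},
\]
which is negative for small $t$. Hence $X_*\in\Sp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Let $\mu\in\Pac$ be centered, with covariance $X$. Lemmas \ref{lem:gelbrich} and \ref{lem:V} and condition \eqref{eq:criterion} give
\[
J(\mu)\geq\Phi(X)+\gamma c=J(G_g(0,X)).
\]
Assume \eqref{eq:range}. By Proposition \ref{prop:matrix}, $G_g(0,X_*)$ is a minimizer. Any minimizer $\mu$ has covariance $X_*$ and gives equality in Lemma \ref{lem:gelbrich} with $\nu=\mu_1$. So $\mu=(T(X_*,A_1)^{-1})_\#\mu_1=G_g(0,X_*)$.

If \eqref{eq:range} fails, then $\theta>1$, or $\theta=1$ and $\gamma m\geq1$. In both cases
\[
\Phi(r^2I)=\frac d2r^2-\frac{d\gamma m}{2\theta}r^{2\theta}-r\sum_{i=1}^n\lambda_i\tr A_i^{\frac12}+\text{const}
\]
tends to $-\infty$ as $r\to\infty$.
\end{proof}

The entropy $S_q$ satisfies \eqref{eq:criterion} with $m=1$ and $c=0$ for every profile. This proves the assertions of Theorem \ref{thm:main1} on equation \eqref{eq:matrix} and on the first case.

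\section{Regularization of barycenters for $\varphi$-exponential and $q$-Gaussian measures}\label{sec:phi}

We now construct entropies adapted to a $\varphi$-exponential profile $g$. Put $U_\varphi(t):=\int_0^t\ln_\varphi s\,ds$. By \eqref{eq:wint} and \eqref{eq:wphi}, this convex function is finite and
\[
\int_{\R^d}|U_\varphi(g)|\,dx\leq\int_0^{g_\infty}|\ln_\varphi t|\,|\{g>t\}|\,dt<\infty .
\]
For all $t\geq0$ and $x\in\R^d$ we have
\[
U_\varphi(t)\geq U_\varphi(g(x))+\big(\lambda_\varphi-c_\varphi|x|^2\big)(t-g(x)).
\]
Where $g(x)>0$ this is the tangent inequality. Where $g(x)=0$ it holds because $\lambda_\varphi-c_\varphi|x|^2\leq\inf\ln_\varphi$. Hence, for a probability density $\rho$ with finite second moment, the integral $H_\varphi(\rho):=\int U_\varphi(\rho)\,dx$ is defined in $(-\infty,\infty]$, and
\begin{equation}\label{eq:maxent}
H_\varphi(\rho)\geq H_\varphi(g)+c_\varphi\Big(d-\int|x|^2\rho\,dx\Big).
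\end{equation}
This is a form of the variational principle of \cite{Naudts}.

For general $\varphi$, the functional $H_\varphi$ has no simple scaling law. We restore one by imitating the Luxemburg norm of an Orlicz space. For $\mu=\rho\,dx$ set
\begin{equation}\label{eq:N}
N_\varphi(\mu):=\inf\Big\{s>0:\ \int_{\R^d}s\,U_\varphi(\rho/s)\,dx\leq H_\varphi(g)\Big\}.
\end{equation}
We use the conventions $\inf\emptyset=\infty$ and $\ln_q\infty=\lim_{t\to\infty}\ln_qt$.

\begin{theorem}\label{thm:phi}
Let $g$ be a $\varphi$-exponential profile.
\begin{enumerate}
\item For every $q\in\R$, the symmetric entropy $\ln_qN_\varphi$ satisfies \eqref{eq:criterion} with $\A=\G_g$, $m=1$ and $c=0$.
\item If $\varphi(t)=t^q$ with $q<q_d$, then $F_q=m(q,d)\ln_qN_\varphi+F_q(g\,dx)$. Hence $F_q$ satisfies \eqref{eq:criterion} with $\A=\G_q$ and $m=m(q,d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $\rho^*$ be the density of $\mu^*$, and let $\rho_s(x):=s^{-1}\rho^*(s^{-1/d}x)$. The integral in \eqref{eq:N} equals $H_\varphi(\rho_s)$, and $\rho_s$ has second moment $ds^{2/d}V(\mu)$. By \eqref{eq:maxent}, every admissible $s$ satisfies $s^{2/d}V(\mu)\geq1$. Thus $N_\varphi\geq V^{-d/2}$. If $\mu\in\G_g$ and $s=V(\mu)^{-d/2}$, then $\rho_s=g$, so equality holds. Applying $\ln_q$ gives the claim.

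2. Here $U_\varphi(t)=(t\ln_qt-t)/(2-q)$ and $q<2$. Put $c=F_q(g\,dx)$ and $m=1+(1-q)c=\int g^{2-q}dx$. Then $s$ is admissible in \eqref{eq:N} if and only if $\int\rho\ln_q(\rho/s)\,dx\leq c$. Since
\begin{equation}\label{eq:lnq}
\ln_q(t/s)=s^{q-1}(\ln_qt-\ln_qs),
\end{equation}
this is equivalent to
\[
F_q(\mu)\leq\ln_qs+s^{1-q}c=c+m\ln_qs .
\]
The right side is continuous and strictly increasing in $s$, and it has the same range as $\ln_q$. This range contains $F_q(\mu)$ whenever $F_q(\mu)$ is finite, and then $F_q(\mu)=c+m\ln_qN_\varphi(\mu)$. If $F_q(\mu)=\infty$, then $q\leq1$ and both sides are infinite. Finally,
\[
m=C_0^{1-q}\int\Big(1-\frac{1-q}2C_1|x|^2\Big)g\,dx=C_0^{1-q}\Big(1-\frac{1-q}2C_1d\Big)=m(q,d).\qedhere
\]
\end{proof}

Theorems \ref{thm:suff} and \ref{thm:phi} together complete the proof of Theorem \ref{thm:main1}.

\section{Affine families preserved by a symmetric entropy}\label{sec:rigid}

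The main result of this section needs only one instance of problem \eqref{eq:problem}.

\begin{theorem}\label{thm:rigid}
Let $F$ be a symmetric entropy, $\gamma>0$, $n=1$ and $\mu_1\in\Pac$. If some minimizer of \eqref{eq:problem} is an affine image of $\mu_1$ different from $\mu_1$, then $\mu_1$ is unimodal elliptical.
\end{theorem}

We prepare the proof in a setting that will be used again in Section \ref{sec:local}. Let $n$ be arbitrary, let $F$ be a symmetric entropy, and assume that
\begin{equation}\label{eq:setting}
\mu=\rho\,dx\text{ is a centered minimizer and }\mu_i=(T_i)_\#\mu\text{ with }T_i\in\Sp .
\end{equation}
Let $\Omega$ be the support of $\mu$, and put
\[
M:=I-\sum_{i=1}^n\lambda_iT_i,\qquad Q(x):=\tfrac12\langle x,Mx\rangle,\qquad K:=\tfrac12\|I-M\|,
\]
where $\|\cdot\|$ is the operator norm. For $x,y\in\R^d$ define
\[
D(x,y):=\inf\sum_{k=1}^N|z_k-z_{k-1}|^2,
\]
the infimum being over all $N\geq1$ and all chains with $z_0=x$, $z_N=y$ and $z_1,\dots,z_{N-1}\in\Omega$. Clearly $D(x,y)\leq|x-y|^2$. Taking fine subdivisions, we also have
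\begin{equation}\label{eq:path}
D(x,y)\leq|z-y|^2\quad\text{if a polygonal path in $\Omega$ joins $x$ to $z$.}
\end{equation}

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:setting}, and let $x\neq y$. For small $r>0$, let $\alpha_r\leq\mu$ and $\alpha_r'$ be nonnegative measures of equal mass $p_r>0$, concentrated on $x+B_r$ and $y+B_r$ respectively. Put $\mu^r=\mu-\alpha_r+\alpha'_r$. Then
\[
\gamma\liminf_{r\downarrow0}\frac{F(\mu^r)-F(\mu)}{p_r}\geq Q(x)-Q(y)-KD(x,y).
\]
\end{lemma}
\begin{proof}
For all $z,z'\in\R^d$, expanding the squares gives
\begin{multline*}
\frac12\sum_{i=1}^n\lambda_i\big(|z'-T_iz|^2-|z-T_iz|^2\big)\\
=Q(z')-Q(z)+\frac12\langle z'-z,(I-M)(z'-z)\rangle .
\end{multline*}
Let $(Z,Z')$ be an optimal coupling of $\mu$ and $\mu^r$. Then $(Z',T_iZ)$ couples $\mu^r$ with $\mu_i$, and $(Z,T_iZ)$ is an optimal coupling by the proof of Lemma \ref{lem:gelbrich}. Taking expectations, we obtain
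\begin{equation}\label{eq:upper}
0\leq J(\mu^r)-J(\mu)\leq\gamma\big(F(\mu^r)-F(\mu)\big)+\int Q\,d(\alpha_r'-\alpha_r)+KW_2^2(\mu,\mu^r).
\end{equation}
The integral divided by $p_r$ tends to $Q(y)-Q(x)$. It remains to show that $\limsup_{r\downarrow0}W_2^2(\mu,\mu^r)/p_r\leq D(x,y)$.

Fix a chain $z_0,\dots,z_N$ as in the definition of $D$. After deleting loops, its points are distinct. Take $\eta>0$ so small that the balls $z_k+B_\eta$ are disjoint. Let $\sigma_0=\alpha_r$ and $\sigma_N=\alpha_r'$. For $0<k<N$, let $\sigma_k$ be the restriction of $\mu$ to $z_k+B_\eta$, rescaled to have mass $p_r$; this is possible because $z_k\in\Omega$.

Since $p_r\leq\mu(x+B_r)\to0$, we have $\sigma_0+\dots+\sigma_{N-1}\leq\mu$ for small $r<\eta$. Move $\sigma_{k-1}$ to $\sigma_k$ for each $k$, and leave the rest of $\mu$ in place. This transports $\mu$ to $\mu^r$, so
\[
W_2^2(\mu,\mu^r)\leq p_r\sum_{k=1}^N\big(|z_k-z_{k-1}|+2\eta\big)^2 .
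\]
Let $r\downarrow0$, then $\eta\downarrow0$, and take the infimum over chains.
\end{proof}

\begin{proposition}\label{prop:monotone}
Assume \eqref{eq:setting} and $M\neq0$. Then $M$ is positive definite, and $\rho$ is almost everywhere equal to a nonincreasing function of $Q$. In particular $\mu$ is unimodal elliptical, and its covariance is a positive multiple of $M^{-1}$.
\end{proposition}
\begin{proof}
Let $\L$ be the set of Lebesgue points of $\rho$, and give $\rho$ its Lebesgue value on $\L$. Every point outside $\Omega$ lies in $\L$ and has value zero. The points of $\L$ with positive value form a dense subset of $\Omega$.

\medskip\noindent\textbf{Step 1.} We show that for $x,y\in\L$,
\begin{equation}\label{eq:swap}
\rho(x)>\rho(y)\quad\Longrightarrow\quad Q(x)-Q(y)\leq KD(x,y).
\end{equation}
For small $r$, the average of $\rho$ over $x+B_r$ exceeds its average over $y+B_r$. Hence $E_r=\{\xi\in B_r:\rho(x+\xi)>\rho(y+\xi)\}$ has positive measure. Exchange the values $\rho(x+\xi)$ and $\rho(y+\xi)$ for all $\xi\in E_r$. The resulting measure has the form $\mu^r$ of Lemma \ref{lem:transfer}. It satisfies $F(\mu^r)=F(\mu)$ because $F$ is symmetric. The lemma gives \eqref{eq:swap}. By density and continuity, it follows that
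\begin{equation}\label{eq:exit}
Q(z)-Q(y)\leq K|z-y|^2\qquad\text{for all }z\in\Omega,\ y\notin\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2.} For $x\in\Omega$ consider the open set
\[
\Xi_x:=\{\xi\in\R^d:\ \langle Mx,\xi\rangle<0,\ \langle M(x+\xi),\xi\rangle<0\}.
\]
If $\xi\in\Xi_x$, then $t\mapsto Q(x+t\xi)$ has negative derivative on $[0,1]$. We claim that the segment $[x,x+\xi]$ lies in $\Omega$. Otherwise, as $\Omega$ is closed, there are $0\leq t_0<t_1\leq1$ with $x+t_0\xi\in\Omega$ and $x+t\xi\notin\Omega$ for $t_0<t\leq t_1$. By \eqref{eq:exit},
\[
Q(x+t_0\xi)-Q(x+t\xi)\leq K(t-t_0)^2|\xi|^2\qquad(t_0<t\leq t_1).
\]
The derivative at $t_0$ is then nonnegative, which is a contradiction.

\medskip\noindent\textbf{Step 3.} We prove that $M$ is positive definite. The kernel of $M$ is a null set, so there is $x\in\L$ with $\rho(x)>0$ and $Mx\neq0$. For $\xi\in\Xi_x$, Step 2 and \eqref{eq:path} give $D(x,x+\xi)=0$, while $Q(x)>Q(x+\xi)$. By \eqref{eq:swap}, $\rho(x+\xi)\geq\rho(x)$ for almost every $\xi\in\Xi_x$. Thus $\Xi_x$ has finite volume.

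The set $\Xi_x$ is nonempty, since it contains $-tMx$ for small $t>0$. If $M$ were singular, $\Xi_x$ would be invariant under translations along $\ker M$. If $M$ had a negative eigenvalue, $\Xi_x$ would contain the nonempty open cone $\{\langle Mx,\xi\rangle<0,\ \langle M\xi,\xi\rangle<0\}$. In either case its volume would be infinite.

\medskip\noindent\textbf{Step 4.} For $x\in\Omega\setminus\{0\}$ and $0<t<1$ we now have $-tx\in\Xi_x$. By Step 2, $\Omega$ is star-shaped about $0$, so any two of its points are joined by a polygonal path in $\Omega$.

Let $x,y\in\L$ with $\rho(x)>\rho(y)$. We claim that $Q(x)\leq Q(y)$. If $y\in\Omega$, then $D(x,y)=0$ and \eqref{eq:swap} applies. If $y\notin\Omega$, let $t_0y$ be the last point of $\Omega$ on the segment $[0,y]$. For $t_0<t\leq1$, apply \eqref{eq:swap} and \eqref{eq:path} to the pair $x,ty$. This gives $Q(x)-Q(ty)\leq K(t-t_0)^2|y|^2$. Letting $t\downarrow t_0$, we get $Q(x)\leq Q(t_0y)\leq Q(y)$.

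Define $\chi(\tau):=\sup\{\rho(x):x\in\L,\ Q(x)>\tau\}$ for $\tau>0$. This function is nonincreasing. By the claim, it is finite and
\[
\chi(Q(y))\leq\rho(y)\leq\chi(Q(y)-)\qquad\text{for }y\in\L\setminus\{0\}.
\]
It has at most countably many jumps, and each level set of $Q$ is null. Hence $\rho=\chi\circ Q$ almost everywhere. The last assertion follows from the change of variables $x\mapsto M^{1/2}x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
After centering, the minimizer is $\mu=L_\#\mu_1$ with $L$ linear and invertible. Let $X$ and $A$ be the covariances of $\mu$ and $\mu_1$, and put $T=T(X,A)$.

The measure $\tilde\mu=(T^{-1})_\#\mu_1$ is a linear image of $\mu$ with the same covariance $X$. The linear map relating them therefore preserves volume, and $F(\tilde\mu)=F(\mu)$. Minimality gives
\[
W_2^2(\mu,\mu_1)\leq W_2^2(\tilde\mu,\mu_1)=\mathsf B(X,A).
\]
By Lemma \ref{lem:gelbrich}, $\mu_1=T_\#\mu$. So \eqref{eq:setting} holds, and $M=I-T\neq0$ because $\mu\neq\mu_1$. Proposition \ref{prop:monotone} shows that $\mu$, and hence $\mu_1$, is unimodal elliptical.
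\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
Theorem \ref{thm:suff} shows that (b) implies (a). Assume (a). For $n=1$ the matrix $X=A_1$ does not solve \eqref{eq:matrix}, so the minimizer differs from $\mu_1$. By Theorem \ref{thm:rigid}, $\A=\G_g$ for some profile $g$.

Put $f(u):=F(G_g(0,uI))$. Fix $r>0$ and $0<a<r$, and choose $\gamma=r(r-a)/(mr^{2\theta})$. Then $r^2I$ solves \eqref{eq:matrix} for $n=1$ and $A_1=a^2I$. It is the only solution by Proposition \ref{prop:matrix}. So $G_g(0,r^2I)$ is the minimizer for $\mu_1=G_g(0,a^2I)$. In particular $f(r^2)$ is finite, and every $\mu\in\Pac$ satisfies
\[
\tfrac12W_2^2\big(\mu^*,G_g(0,a^2I)\big)+\gamma F(\mu^*)\geq\tfrac d2(r-a)^2+\gamma f(r^2).
\]
Let $a\downarrow0$ with $u=r^2$ fixed. The squared distance tends to $dV(\mu)$, and $\gamma$ tends to $u^{1-\theta}/m$. Using $F(\mu^*)=F(\mu)$ and \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:tangent}
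F(\mu)\geq f(u)+m\psi'(u)\big(V(\mu)-u\big)\qquad\text{for all }u>0 .
\end{equation}
Take $\mu=G_g(0,u'I)$, and then exchange $u$ and $u'$. This yields
\[
m\psi'(u)(u'-u)\leq f(u')-f(u)\leq m\psi'(u')(u'-u).
\]
Hence $f'=m\psi'$, and $f=m\psi+c$ for a constant $c$. As $F$ is symmetric, $F=mS_q+c$ on all of $\G_g$. Choosing $u=V(\mu)$ in \eqref{eq:tangent} gives $F\geq mS_q+c$ on $\Pac$.
\end{proof}

\section{Affine families preserved by an internal energy}\label{sec:local}

In this section $F=F_U$. We write $U'$ for the right derivative of $U$, with $U'(t)=\infty$ if $U$ is infinite on $(t,\infty)$.

Fix a profile $g$. Suppose that $\mu=G_g(0,X)$ is a minimizer for some $\gamma>0$, some weights and some centered data in $\G_g$. Then \eqref{eq:setting} holds with $T_i=T(X,A_i)$. By Proposition \ref{prop:monotone}, we may write
\begin{equation}\label{eq:beta}
M=2\gamma\beta X^{-1}\quad\text{with }\beta\geq0,\qquad s:=(\det X)^{-\frac12}.
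\end{equation}
Here $\beta=0$ exactly when $\mu$ is also the unregularized barycenter. Let $\Sigma$ be the set of all values of $s$ that arise in this way with $\beta>0$, as $n$, $\gamma$, the weights and the data vary. The next theorem shows that, outside the $q$-Gaussian case, the minimizer can stay in the family only at a discrete set of scales.

\begin{theorem}\label{thm:scales}
If $\G_g=\G_{-\infty}$, then $\Sigma$ has at most one element. If $\G_g$ is not one of the families $\G_q$ with $-\infty<q<q_d$, then $\Sigma$ is contained in a geometric progression $\{s_0b^j:j\in\mathbb Z\}$.
\end{theorem}

We first derive the optimality condition.

\begin{lemma}\label{lem:EL}
In the situation of \eqref{eq:beta} there is $k\in\R$ such that
\begin{equation}\label{eq:EL}
U'(st)=k-\beta w(t)\qquad\text{for }0<t<g_\infty .
\end{equation}
If $g_\infty<\infty$, then also $U'(sg_\infty)\geq k$.
\end{lemma}
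\begin{proof}
The density of $\mu$ is $\rho(x)=s\,h(|x|_X^2)$, its support $\Omega$ is convex, and $Q(x)=\gamma\beta|x|_X^2$. Since $F_U(\mu)<\infty$, the function $U$ is finite on $[0,sg_\infty)$.

Take $t_1\in(0,g_\infty)$ and $t_2>0$ with $U'(st_2)<\infty$. Take $x\neq y$ with $|x|_X^2<w(t_1)$ and $|y|_X^2>w(t_2)$. For small $\eta,r>0$ we have $\rho\geq st_1+\eta$ on $x+B_r$ and $\rho\leq st_2$ on $y+B_r$. Lower $\rho$ by $\eta$ on the first ball and raise it by $\eta$ on the second. By convexity of $U$, the new measure $\mu^r$ has finite energy, and
\[
\frac{F_U(\mu^r)-F_U(\mu)}{\eta|B_r|}\leq\frac{U(st_2+\eta)-U(st_2)}\eta-U'(st_1).
\]
Apply Lemma \ref{lem:transfer} and \eqref{eq:path}, and let $\eta\downarrow0$. We obtain
\[
U'(st_2)-U'(st_1)\geq\beta\big(|x|_X^2-|y|_X^2\big)-\frac K\gamma\operatorname{dist}(y,\Omega)^2 .
\]
Now let $|x|_X^2\uparrow w(t_1)$, and let $y$ tend to a point $y_0$ with $|y_0|_X^2=w(t_2)$. Such a point lies in $\Omega$. Therefore
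\[
U'(st_2)+\beta w(t_2)\geq U'(st_1)+\beta w(t_1).
\]
This inequality is trivial if $U'(st_2)=\infty$, so it holds for all $t_1\in(0,g_\infty)$ and $t_2>0$. Exchanging $t_1$ and $t_2$ within $(0,g_\infty)$ gives \eqref{eq:EL}. Taking $t_2=g_\infty$ gives the last assertion.
\end{proof}

Comparing \eqref{eq:EL} at different scales leads to a functional equation of Cauchy type. A similar equation appears in the proof of \cite[Theorem 4.1]{Takatsu}, where the profile is differentiable and all scales are available.

\begin{proof}[Proof of Theorem \ref{thm:scales}]
We distinguish two cases.

\medskip\noindent\textbf{Case 1.} The function $w$ equals a constant $w_0>0$ on $(0,g_\infty)$. Equivalently, $\G_g=\G_{-\infty}$; in particular $g_\infty<\infty$. Let $s\in\Sigma$. By Lemma \ref{lem:EL}, $U'$ is constant on $(0,sg_\infty)$ and strictly larger at $sg_\infty$. This determines $s$.

\medskip\noindent\textbf{Case 2.} The function $w$ is not constant on $(0,g_\infty)$. We assume that $\Sigma$ lies in no geometric progression and show that $g$ is $q$-Gaussian.

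Put $\tilde w(y)=w(e^y)$ on $Y=(-\infty,\ln g_\infty)$. Let $\Gamma_+$ be the set of $l\geq0$ for which there are $c_l>0$ and $c_l'\in\R$ with
\[
\tilde w(y-l)=c_l\tilde w(y)+c_l'\qquad\text{for all }y\in Y.
\]
This set contains $0$ and is closed under addition. It is also closed under nonnegative differences: if $l\geq l'$ belong to $\Gamma_+$, then
\[
c_{l'}\tilde w(y-(l-l'))+c'_{l'}=\tilde w(y-l)=c_l\tilde w(y)+c_l' .
\]
So $\Gamma=\Gamma_+\cup(-\Gamma_+)$ is a subgroup of $\R$. If $s<s'$ lie in $\Sigma$, then \eqref{eq:EL} gives
\[
k-\beta w(t)=U'(st)=k'-\beta'w(st/s'),\qquad0<t<g_\infty,
\]
with $\beta,\beta'>0$. Hence $\ln(s'/s)\in\Gamma$. By our assumption $\Gamma$ is not cyclic, so it is dense.

Let $\omega=-\tilde w'$ in the sense of distributions. It is a nonzero, nonnegative, locally finite measure on $Y$. For $l\in\Gamma_+$ and $\zeta\in C_c^\infty(Y)$,
\begin{equation}\label{eq:shift}
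\int\zeta(y+l)\,d\omega(y)=c_l\int\zeta\,d\omega .
\end{equation}
Choosing one $\zeta$ with $\int\zeta\,d\omega=1$ shows that $l\mapsto c_l$ extends to a smooth function on $[0,\infty)$. By density, \eqref{eq:shift} then holds for all $l\geq0$ and all $\zeta$. Differentiating at $l=0$ gives $\omega'=(1-q)\omega$ for some $q\in\R$. Thus $d\omega=Ce^{(1-q)y}dy$ with $C>0$, which means that
\[
w(t)=C'-C\ln_qt,\qquad0<t<g_\infty .
\]

If $g_\infty=\infty$, then $w(t)\to0$ as $t\to\infty$ by \eqref{eq:wint}. This forces $q>1$ and $w(t)=Ct^{1-q}/(q-1)$. No power is integrable on $(0,\infty)$, so \eqref{eq:wint} fails. Hence $g_\infty<\infty$.

It remains to exclude a flat top of $g$. Take $s<s'$ in $\Sigma$. By \eqref{eq:EL} for $s'$, the function $U'$ is continuous at $sg_\infty$. Lemma \ref{lem:EL} for $s$ then gives
\[
k-\beta w(g_\infty-)=U'(sg_\infty)\geq k .
\]
So $w(g_\infty-)=0$ and $w(t)=C(\ln_qg_\infty-\ln_qt)$. By \eqref{eq:lnq},
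\[
g(x)=g_\infty\exp_q\big(-g_\infty^{q-1}|x|^2/C\big)\quad\text{almost everywhere}.
\]
Finiteness of the second moment forces $q<q_d$. The mass and the covariance fix the two constants, so $g$ is the $q$-Gaussian profile.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main3}]
Suppose that $F_U$ preserves $\A$ at $\gamma$.

\medskip\noindent\textbf{Step 1.} We show that $\A$ is unimodal elliptical and that $\Sigma\neq\emptyset$. Take $\nu=\rho\,dx\in\A$, and let $\nu_a$ be its image under $x\mapsto ax$. Put $\bar U(t)=U(t)/t$, a nondecreasing function, and
\[
f(a):=F_U(\nu_a)=\int_{\{\rho>0\}}\rho\,\bar U(a^{-d}\rho)\,dx .
\]
Suppose that each $\nu_a$ is a minimizer for the datum $\mu_1=\nu_a$. Then $f$ is finite, and
\[
\gamma\big(f(a)-f(a')\big)\leq\tfrac12(a-a')^2\int|x|^2d\nu\qquad\text{for all }a,a'>0 .
\]
So $f$ is constant. Comparing $a=j$ with $a=1/j$ gives $\bar U(j^{-d}\rho)=\bar U(j^d\rho)$ almost everywhere on $\{\rho>0\}$, for all integers $j\geq1$. Then $\bar U$ is constant and $U$ is linear, contrary to the hypothesis.

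Thus some $\mu_1\in\A$ has a minimizer in $\A$ different from $\mu_1$. By Theorem \ref{thm:rigid}, $\A=\G_g$ for a profile $g$. This minimizer provides an element $s_0\in\Sigma$.

\medskip\noindent\textbf{Step 2.} We prove part 1. Let $0<a<s_0^{-1/d}$, and choose a minimizer $G_g(0,X)$ for $\mu_1=G_g(0,a^2I)$. Then \eqref{eq:beta} reads $X-aX^{1/2}=2\gamma\beta I$. The equation $r^2-ar=2\gamma\beta$ has only one positive root, so
\begin{equation}\label{eq:iso}
X=r^2I,\qquad s=r^{-d},\qquad r(r-a)=2\gamma\beta .
\end{equation}
If $\beta=0$, then $s=a^{-d}>s_0$ and $U'$ is constant on $(0,sg_\infty)$. This contradicts Lemma \ref{lem:EL} for $s_0$: either $w$ is nonconstant, or $U'$ jumps at $s_0g_\infty$. Hence $\beta>0$ and $s\in\Sigma$.

If $w$ is constant on $(0,g_\infty)$, then $\A=\G_{-\infty}$. Otherwise $s$ determines $\beta$ through \eqref{eq:EL}, and then determines $a$ through \eqref{eq:iso}. So $\Sigma$ is uncountable, and Theorem \ref{thm:scales} shows that $g$ is $q$-Gaussian.

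\medskip\noindent\textbf{Step 3.} We prove necessity in part 2. Now \eqref{eq:iso} is available, with $\beta>0$, for all $\gamma>0$ and all $a<s_0^{-1/d}$.

Let $q$ be finite, so that $w=C'-C\ln_q$ on $(0,g_\infty)$. By \eqref{eq:EL} and \eqref{eq:lnq},
\[
U'(t)=\kappa'+\kappa\ln_qt\quad\text{on }(0,sg_\infty),\qquad\kappa=C\beta s^{q-1}>0 .
\]
These intervals overlap, so $\kappa$ and $\kappa'$ do not depend on $a$ or $\gamma$. Equation \eqref{eq:iso} becomes
\[
1=\frac ar+\frac{2\gamma\kappa}C\,r^{d(q-1)-2}.
\]
The exponent is negative. Hence $r\to0$, and $s\to\infty$, as $a,\gamma\to0$. The formula for $U'$ therefore holds on $(0,\infty)$, and integration gives the stated form of $U$.

Let $q=-\infty$. By Theorem \ref{thm:scales}, always $s=s_0$ and $r=s_0^{-1/d}$. By Lemma \ref{lem:EL}, $U'$ equals a constant $b$ on $(0,t_0)$, where $t_0=s_0g_\infty$, and
\[
U'(t_0)\geq b+w_0\frac{r(r-a)}{2\gamma}.
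\]
Letting $\gamma\downarrow0$ gives $U'(t_0)=\infty$, so $U$ is infinite on $(t_0,\infty)$. Convexity and lower semicontinuity give $U(t)=bt$ on $[0,t_0]$.

\medskip\noindent\textbf{Step 4.} We prove sufficiency in part 2. For finite $q$ we have $F_U=b_1F_q+b_2$, and Theorem \ref{thm:main1} applies.

For $q=-\infty$, the energy $F_U$ is constant on densities bounded by $t_0$ and infinite elsewhere. Let $g$ be the uniform profile, and choose $u_0$ so that the density of $G_g(0,u_0I)$ has height $t_0$. Suppose that $\mu$ has density at most $t_0$ and covariance $X$. Then $\mu^*(B_r)\leq\min\{1,t_0|B_r|\}$, so \eqref{eq:Vformula} and Lemma \ref{lem:V} give $\delta(X)\geq V(\mu)\geq u_0$. Conversely, $G_g(0,X)$ has density at most $t_0$ whenever $\delta(X)\geq u_0$. The coercive function $\mathsf B(\cdot,A_1)$ has a minimizer $X_*$ on the closed set $\{X\in\Sp:\delta(X)\geq u_0\}$. By Lemma \ref{lem:gelbrich}, $G_g(0,X_*)$ solves \eqref{eq:problem}.
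\end{proof}

\begin{remark}
By \eqref{eq:wphi}, a $\varphi$-exponential family is one of the $\G_q$ only if $\varphi$ is a constant multiple of a power on $(0,g_\infty)$. For every other $\varphi$, no internal energy with nonlinear $U$ preserves the family at any $\gamma>0$. This applies in particular to the Boltzmann entropy and to $H_\varphi$.
\end{remark}

\begin{remark}[Geometric progressions do occur]
Let $d\geq2$, $\varphi(t)=t\big(1+\frac1{10}\sin(2\pi\ln t)\big)$ and $U=U_\varphi$. This $\varphi$ is increasing and comparable to $t$, so \cite[Proposition 3.2]{Takatsu} provides a profile $g$, which is not $q$-Gaussian. Fix $j\in\mathbb Z$, $r=e^{-j/d}$ and $0<a<r$. Take $n=1$, $\mu_1=G_g(0,a^2I)$ and $\gamma=r(r-a)/(2c_\varphi)$.

Since $\ln_\varphi(e^jt)-\ln_\varphi t$ is constant, the density $\rho$ of $\mu=G_g(0,r^2I)$ satisfies $U'(\rho(x))=\text{const}-c_\varphi|x|^2/r^2$. Let $\nu$ have second moment $d\tilde r^2$, with $\tilde r\geq0$. The tangent inequality for $U$ and the bound $W_2^2(\nu,\mu_1)\geq d(\tilde r-a)^2$ give
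\[
J(\nu)-J(\mu)\geq\frac d2\Big[(\tilde r-a)^2-(r-a)^2-\Big(1-\frac ar\Big)(\tilde r^2-r^2)\Big]=\frac{da}{2r}(\tilde r-r)^2 .
\]
Thus $\mu$ is a minimizer, and $e^j\in\Sigma$ for every $j\in\mathbb Z$. The geometric progression in Theorem \ref{thm:scales} therefore cannot be replaced by a finite set.
\end{remark}

\end{document}
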